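# Sharp limits on the gain and loss of multistep splitting iteration preconditioning for symmetric singular linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning GMRES by $\ell$ steps of a semiconvergent matrix splitting, instead of one, is known to divide the number of iterations by at most $\ell$. We improve this factor to $\sqrt\ell$ times the square root of a logarithmic term, for every consistent system whose iteration matrix is diagonalizable with real spectrum, if the one-step method is allowed twice the tolerance. For symmetric residual iteration matrices and equal tolerances, the best factor, up to an additive term in the iteration count, is $(\sqrt2/\pi+o(1))\sqrt{\ell\log\kappa}$ when $1\ll\log\kappa\ll\ell$. Here $\kappa=1/(1-\nu^\ell)$, and $\nu$ is the pseudo spectral radius. In the symmetric case, we also determine how much the extra steps can increase the number of iterations. The worst factor over all systems and tolerances is $\log\ell/\log(3+\sqrt8)$, to within an additive $3$, for odd $\ell\ge3$. It is unbounded for even $\ell$.

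## 1 Introduction

Let
$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathcal R(A),\tag{1.1}$$
be a consistent and possibly singular linear system, where $\mathcal R(A)$ is the range of $A$. Let $A=M-N$ with $M$ nonsingular, and assume that $H=M^{-1}N$ is semiconvergent, i.e., that its powers converge. Then $\ell$ steps of the splitting iteration define the right preconditioner $C^{(\ell)}=\sum_{i=0}^{\ell-1}H^iM^{-1}$. Morikuni [9, Theorem 2.4] proved that GMRES with this preconditioner solves (1.1) without breakdown for every $\ell$ and every initial iterate $x_0$.

Fix the system and $x_0$. Denote by $k_\ell(\varepsilon)$ the number of iterations this method needs to reach the relative residual norm $\varepsilon\in(0,1)$, in exact arithmetic and without restarts. The inclusion of Krylov subspaces in [9, Proposition 2.6] gives
$$k_\ell(\varepsilon)\ge k_1(\varepsilon)/\ell.\tag{1.2}$$
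For the conjugate gradient method, this bound goes back to Dubois, Greenbaum, and Rodrigue [6]. The cost comparison in [9, section 2.2] corresponds to equality in (1.2), where multistep preconditioning saves orthogonalizations and needs no extra splitting steps. We ask how far (1.2) can be improved, and whether it has a converse.

Previous analyses compare condition numbers or Chebyshev estimates; see [1] for multistep splittings, including the role of the parity of $\ell$, and [7], [8] for other polynomial preconditioners. For a spectrum in $[0,1)$, such estimates suggest a gain of about $\sqrt\ell$. However, a ratio of two upper bounds does not bound the ratio of the actual iteration counts. Neither do lower bounds for the worst system in a class, such as those in [5].

We compare the actual counts on each individual system. For diagonalizable iteration matrices with real spectrum, a square-root bound holds with an extra logarithm, and this logarithm is necessary. In the symmetric case, we find the leading constants of both the largest gain and, for odd $\ell$, the largest loss. To our knowledge, (1.2) was the best lower bound of this kind, and no sharp converse was known. The nonsymmetric saddle point problems tested in [9] are in general outside our hypotheses.

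Section 2 gives lower bounds on $k_\ell$, and section 3 gives upper bounds. Section 4 constructs singular systems that show their sharpness. Section 5 summarizes the results.

## 2 Lower bounds on the number of GMRES iterations

Let $G=NM^{-1}=MHM^{-1}$ be the residual iteration matrix, so that $AC^{(\ell)}=I-G^\ell$. The space $\mathcal R(A)=\mathcal R(I-G)$ is invariant under $G$. By semiconvergence, the eigenvalues of $G$ on this space are the eigenvalues of $H$ other than $1$. Their largest modulus is the pseudo spectral radius $\nu<1$. Throughout, we write
$$\kappa=\frac1{1-\nu^\ell},\qquad \Lambda=1+\log\kappa ,$$
and $T_d$ is the Chebyshev polynomial of degree $d$.

Let $\mathbb P_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(1)=1$. For $r_0=b-Ax_0\ne0$, the $k$th relative residual norm is
$$\rho_\ell(k)=\min_{q\in\mathbb P_k}\frac{\|q(G^\ell)r_0\|}{\|r_0\|},\tag{2.1}$$
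and $k_\ell(\varepsilon)=\min\{k:\rho_\ell(k)\le\varepsilon\}$. We begin with a standard property of the zeros of GMRES polynomials.

**Lemma 2.1.** *Let $q$ attain (2.1) for $k=k_\ell(\varepsilon)$, and let $B$ be the restriction of $I-G^\ell$ to $\mathcal R(A)$. Then $\deg q=k$, and each zero $w$ of $q$ satisfies $|1-w|^{-1}\le\|B^{-1}\|$. If $G$ is symmetric, then $w$ lies in the convex hull of the eigenvalues of $G^\ell$ on $\mathcal R(A)$.*

*Proof.* The minimality of $k$ gives $\deg q=k$. Write $q(t)=f(t)(t-w)/(1-w)$ and $v=f(G^\ell)r_0$. Then $v\neq0$, since otherwise the real part of $f$ would give $\rho_\ell(k-1)=0$. The residual $v-Bv/(1-w)$ is orthogonal to $Bv$. Hence $1/(1-w)=(Bv)^*v/\|Bv\|^2$, which is a Rayleigh quotient of $B^{-1}$. Both assertions on $w$ follow. ∎

### 2.1 Iteration matrices with real spectrum

**Theorem 2.2.** *Assume that $\mathcal R(A)$ has a basis $X$ of real eigenvectors of $G$, and let $\chi=\|X\|\|X^\dagger\|$. Then, for all $b\in\mathcal R(A)$, $x_0$, $\ell$, and $0<\varepsilon<1/2$, the number $k=k_\ell(\varepsilon)$ satisfies*
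$$k_1(2\varepsilon)\le\sqrt{2k\ell\,\bigl(k\log(3\chi\kappa)+\log(4\chi/\varepsilon)\bigr)}.\tag{2.2}$$
*In particular,*
$$k_\ell(\varepsilon)\ge\frac{k_1(2\varepsilon)}{\sqrt{2\ell\log(12\chi^2\kappa/\varepsilon)}}.\tag{2.3}$$

*Proof.* Let $q(t)=\sum_jq_jt^j$ attain (2.1), with zeros $w_1,\dots,w_k$. Since $\|B^{-1}\|\le\chi\kappa$, Lemma 2.1 gives
$$\sum_j|q_j|\le\prod_i\frac{1+|w_i|}{|1-w_i|}\le\prod_i\Bigl(1+\frac2{|1-w_i|}\Bigr)\le(3\chi\kappa)^k.$$

Let $d$ be the right-hand side of (2.2). We use the approximation of monomials due to Newman and Rivlin [10], in the form of [11, section 3.1]. If $S_m$ is a sum of $m$ independent uniform signs, then $z^m=\mathbb E\,T_{|S_m|}(z)$. Moreover, $\Pr(|S_m|>d)\le2e^{-d^2/(2k\ell)}$ for $m\le k\ell$. Replacing $T_{|S_m|}$ by $1$ whenever $|S_m|>d$ gives $p_m\in\mathbb P_{\lfloor d\rfloor}$ with
$$|p_m(z)-z^m|\le4e^{-d^2/(2k\ell)}\qquad(-1\le z\le1).$$
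Then $p=\sum_jq_jp_{j\ell}$ belongs to $\mathbb P_{\lfloor d\rfloor}$, and
$$\|p(G)r_0-q(G^\ell)r_0\|\le4\chi(3\chi\kappa)^ke^{-d^2/(2k\ell)}\|r_0\|=\varepsilon\|r_0\|.$$
This proves (2.2). Since $k\ge1$, (2.3) follows. ∎

If $A$ is symmetric and $M$ is symmetric positive definite, then $M^{-1/2}GM^{1/2}$ is symmetric, so we can take $\chi^2\le\|M\|\|M^{-1}\|$. Thus Theorem 2.2 covers the semiconvergent Jacobi and symmetric SOR splittings of positive semidefinite matrices with positive diagonal.

### 2.2 Symmetric iteration matrices

We next find the best leading constant when $G$ is symmetric. This holds, for example, for the shift splitting $M=(\alpha I+A)/2$ of a symmetric matrix [3]. The results for symmetric $G$ also apply to any symmetric $A$ and symmetric positive definite $M$, provided that residuals are minimized and measured in the $M^{-1}$-norm.

We will dominate $|q(z^\ell)|$ factor by factor instead of approximating it. The first lemma reproduces a zero of $q$ at a cost of $O(\sqrt\ell)$ in the degree.

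**Lemma 2.3.** *Let $\ell\ge2$ and $-1<w<1$, with $w\ge0$ if $\ell$ is even. There is a polynomial $u$ of degree at most $6\sqrt\ell$ with $u(1)=1$ such that, on $[-1,1]$,*
$$|u(z)|\max(|z|^\ell,|w|)\le\frac{|z^\ell-w|}{1-w},\qquad |u(z)|\le\frac2{1-w}.$$

*Proof.* Let $m=\lceil\sqrt{\ell/2}\,\rceil$, so that $4m\le6\sqrt\ell$. Define a polynomial $F$ of degree $4m-2$, with $F(1)=1$, by
$$F(\cos\varphi)=\Bigl(\frac{\sin2m\varphi}{2m\sin\varphi}\Bigr)^2.$$
We have $F\le\cos^2m\varphi$ and $m^2F\sin^2\varphi\le\sin^2m\varphi$. Put $a=\ell(1-z^2)/2$. Adding these two inequalities gives the first of the following bounds, and Bernoulli's inequality and $|z|^\ell\le e^{-a}$ give the second:
$$0\le F(z)\le\frac1{1+a},\qquad 1-a\le|z|^\ell\le\frac1{1+a}.\tag{2.4}$$

By continuity, we may assume $z\ne0$. Put $y=|z|$, $\theta=|w|^{1/\ell}$, and $t=\min(y,\theta)/\max(y,\theta)$. Note that $t\ge\min(y,\theta)$. It suffices to prove the first inequality of the lemma, since it implies the second.

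Suppose that $w\ge0$, and take $u(z)=F(z)(z^2-\theta^2)/(1-\theta^2)$. The function $\psi(x)=(1-x^\ell)/(1-x^2)$ is nondecreasing on $[0,1]$, with $\psi(1)=\ell/2$. We claim that $F(z)\psi(\theta)\le\psi(t)$. If $y\ge\theta$, this follows from $t\ge\theta$. If $y<\theta$, then (2.4) gives
$$\psi(t)\ge\psi(y)\ge\frac{\ell}{2(1+a)}\ge F(z)\psi(\theta).$$
Hence
$$|u(z)|\le F(z)\frac{1-t^2}{1-\theta^2}\le\frac{1-t^\ell}{1-w}.$$
This suffices, because $(1-t^\ell)\max(y,\theta)^\ell=|y^\ell-w|\le|z^\ell-w|$.

Suppose that $w<0$, so that $\ell$ is odd, and take $u(z)=F(z)(1+z)(z+\theta)/(2+2\theta)$. For $z<0$, we have $|u(z)|\le(1-t)/2\le(1-t^\ell)/(1-w)$. For $z>0$, (2.4) gives
$$|u(z)|\le\frac1{1+a}\le\frac{1+\max(0,1-a)}2\le\frac{1+y^\ell}2\le\frac{1+t^\ell}{1+\theta^\ell}.$$
The last step uses $t\ge\theta$ if $y\ge\theta$, and $t\ge y$ otherwise. For either sign of $z$, multiplying by $\max(y,\theta)^\ell$ completes the proof. ∎

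The second lemma reproduces the decay of $z^\ell$ down to a given level. It uses a product of Chebyshev polynomials on nested intervals. This is a discrete version of the representation of an external field by Green functions due to Buyarov and Rakhmanov [4].

**Lemma 2.4.** *For $\ell\ge2$ and $s\ge0$, there is a polynomial $D$ with $D(1)=1$ such that $|D(z)|\le\max(|z|^\ell,e^{-s})$ on $[-1,1]$ and*
$$\deg D\le\frac2\pi\sqrt{2\ell s}+9\sqrt\ell\,(1+s)^{1/6}.$$

*Proof.* If $s>2\ell$, take $D=z^\ell$. Assume next that $1\le s\le2\ell$, and write $|z|=e^{-x}$.

Let $\Gamma(\alpha)=\operatorname{arcosh}e^\alpha$ for $\alpha\ge0$, and $\Gamma(\alpha)=0$ otherwise. For $\alpha>0$, we have $\Gamma'(\alpha)=(1-e^{-2\alpha})^{-1/2}\ge(2\alpha)^{-1/2}$. Given $\alpha,\sigma>0$, put
$$Q_{\alpha,\sigma}(z)=\frac{T_d(e^\alpha z)}{T_d(e^\alpha)},\qquad d=\bigl\lceil\sigma+(2\alpha)^{-1/2}\bigr\rceil.$$
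For $0\le y\le y'$ with $y'>0$, convexity gives
$$\log\cosh y'-\log\cosh y\ge(y'-y)\frac{\log\cosh y'}{y'}\ge(y'-y)\Bigl(1-\frac1{y'}\Bigr).$$
Since $|T_d(e^\alpha z)|\le\cosh(d\,\Gamma(\alpha-x))$, it follows that
$$-\log|Q_{\alpha,\sigma}(z)|\ge\Bigl(d-\frac1{\Gamma(\alpha)}\Bigr)\bigl(\Gamma(\alpha)-\Gamma(\alpha-x)\bigr)\ge\sigma\Bigl(\sqrt{2\alpha}-\sqrt{2(\alpha-x)_+}\Bigr).\tag{2.5}$$

Let $m=\lceil s^{2/3}\rceil$ and $h=s/(\ell m)$. Define $D=\prod_{i=1}^mQ_{ih,\sigma_i}$, where
$$\sigma_i=\frac{\ell\sqrt{2h}}\pi\Bigl(\frac1{\sqrt{m+1-i}}+4\delta_{im}\Bigr)$$
and $\delta_{im}$ is the Kronecker delta. Let $V(x)$ be the sum of the right-hand sides of (2.5) over these factors. It is continuous, vanishes at $0$, and is constant for $x\ge s/\ell$. For $1\le j\le m$ and $(m-j)h<x<(m-j+1)h$,
$$V'(x)\ge\frac\ell\pi\Bigl(\sum_{i=1}^j\frac1{\sqrt{i(j+1-i)}}+\frac4{\sqrt j}\Bigr)\ge\ell.$$
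Indeed, by convexity the sum is at least
$$\int_1^j\frac{dt}{\sqrt{t(j+1-t)}}=\pi-4\arctan\frac1{\sqrt j}.$$
Thus $V(x)\ge\min(\ell x,s)$, which is the required bound on $|D|$. Using $s^{2/3}\le m\le2s^{2/3}$ and $s\le2\ell$, we obtain
$$\deg D\le\frac{\sqrt{2\ell s}}\pi\Bigl(2+\frac4{\sqrt m}\Bigr)+m\sqrt{\frac{2\ell}s}+m\le\frac2\pi\sqrt{2\ell s}+8\sqrt\ell\,s^{1/6}.$$
Finally, for $s<1$, use the polynomial for $s=1$, whose degree is at most $9\sqrt\ell$. ∎

We now combine the two lemmas.

**Theorem 2.5.** *Assume that $G$ is symmetric. Then, for all $b\in\mathcal R(A)$, $x_0$, $\ell\ge2$, and $0<\varepsilon<1$,*
$$k_1(\varepsilon)\le\Bigl(\frac{\sqrt2}\pi+\frac{20}{\Lambda^{1/3}}\Bigr)\sqrt{\ell\Lambda}\,\Bigl(k_\ell(\varepsilon)+2+\frac{\log(1/\varepsilon)}\Lambda\Bigr).$$

*Proof.* Let $q$ attain (2.1) for $k=k_\ell(\varepsilon)$, with zeros $w_1,\dots,w_k$, and put $w_0=0$. By Lemma 2.1, each $w_i$ satisfies $|w_i|\le\nu^\ell$ and the hypotheses of Lemma 2.3. Sums and products below run over $0\le i\le k$. Put
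$$J=\log\frac\kappa\varepsilon+\sum_i\log\frac2{1-w_i},\qquad s_i=\min\Bigl(s,\log\frac1{|w_i|}\Bigr),$$
where $s>0$ is chosen so that $\sum_is_i=J$. Such an $s$ exists by continuity, since $s_0=s$. Let $u_i$ and $D_i$ be the polynomials of Lemmas 2.3 and 2.4 for $w_i$ and $s_i$, and let $p=\prod_iu_iD_i$. Then $p(1)=1$.

Let $z\in[-1,1]$. If $|z|^\ell\ge e^{-s}$, then $|D_i(z)|\le\max(|z|^\ell,|w_i|)$, and hence $|p(z)|\le|z^\ell q(z^\ell)|$. Otherwise $|D_i(z)|\le e^{-s_i}$, and hence
$$|p(z)|\le e^{-J}\prod_i\frac2{1-w_i}=\frac\varepsilon\kappa.$$
As $G$ is symmetric, these bounds give
$$\|p(G)r_0\|\le\|G^\ell q(G^\ell)r_0\|+\frac\varepsilon\kappa\|r_0\|\le\Bigl(\nu^\ell+\frac1\kappa\Bigr)\varepsilon\|r_0\|=\varepsilon\|r_0\|.$$
Thus $k_1(\varepsilon)\le\deg p$.

To bound the degree, let $K=k+2+\log(1/\varepsilon)/\Lambda$, and let $j$ be the number of $w_i$ greater than $1/2$. For these zeros, $s_i<1$ and $\log(2/(1-w_i))\le\Lambda$. For the others, $\log(2/(1-w_i))<2$. Therefore
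$$(k+1-j)+J/\Lambda\le K(1+2/\Lambda).$$
The Cauchy–Schwarz and arithmetic–geometric mean inequalities now give
$$\sum_i\sqrt{s_i}\le j+\sqrt{(k+1-j)J}\le K\Bigl(\frac{\sqrt\Lambda}2+2\Bigr).$$
Also $J\le3\Lambda K$, so Hölder's inequality gives $\sum_i(1+s_i)^{1/6}\le K(4\Lambda)^{1/6}$. Consequently,
$$\deg p\le K\sqrt\ell\,\Bigl(6+\frac{2\sqrt2}\pi\Bigl(\frac{\sqrt\Lambda}2+2\Bigr)+9(4\Lambda)^{1/6}\Bigr)\le K\sqrt\ell\,\Bigl(\frac{\sqrt2}\pi\sqrt\Lambda+20\Lambda^{1/6}\Bigr).$$
∎

### 2.3 Computational complexity

The multistep method performs $\ell k_\ell$ splitting steps in total. By (1.2), this is at least $k_1$. Under the hypotheses of Theorem 2.2, we have
$$\ell k_\ell(\varepsilon)\ge\sqrt{\frac{\ell}{2\log(12\chi^2\kappa/\varepsilon)}}\;k_1(2\varepsilon).$$
Since $\kappa$ does not increase with $\ell$, the factor on the right grows at least like $\sqrt\ell$. Hence, for large $\ell$, the saved orthogonalizations must be paid for by extra splitting steps, whatever the right-hand side. The factor exceeds $1$ only when $\ell>2\log(12\chi^2\kappa/\varepsilon)$, so the bound does not argue against small values of $\ell$.

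## 3 Upper bounds on the number of GMRES iterations

Raising the eigenvalues to the $\ell$th power can spread out a cluster near $-1$. Additional splitting steps can therefore increase the number of GMRES iterations. The next theorem limits this loss.

**Theorem 3.1.** *Assume that $G$ is symmetric. For all $b\in\mathcal R(A)$, $x_0$, $\ell\ge2$, and $0<\varepsilon<1$,*
$$\frac{k_\ell(\varepsilon)}{k_1(\varepsilon)}\le\begin{cases}1&\text{if $G$ has no negative eigenvalue},\\[2pt] \dfrac{\log\ell}{\log(3+\sqrt8)}+3&\text{if $\ell$ is odd},\\[8pt] \dfrac{\sqrt\kappa}2\log(4\ell\kappa)+2&\text{if $\ell$ is even}.\end{cases}$$

*Proof.* By Lemma 2.1, the one-step GMRES polynomial of degree $k_1(\varepsilon)$ is a product of factors $(z-\theta)/(1-\theta)$ with $\theta\in[-\nu,\nu]$. In the first case, all $\theta$ are nonnegative. For each factor, we find $q_\theta$ with $q_\theta(1)=1$, of degree at most the stated bound, such that
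$$|q_\theta(z^\ell)|\le\frac{|z-\theta|}{1-\theta}\qquad(-\nu\le z\le\nu).\tag{3.1}$$
Since $G$ is symmetric, inserting the product of the $q_\theta$ in (2.1) then proves the theorem.

Take $q_\theta(w)=F(w)(w-\theta^\ell)/(1-\theta^\ell)$ for a polynomial $F$ with $F(1)=1$. Then (3.1) follows from $|h(z)F(z^\ell)|\le1$, where
$$h(z)=\frac{1-\theta}{1-\theta^\ell}\sum_{i=0}^{\ell-1}z^i\theta^{\ell-1-i}.$$
If $\theta\ge0$, then $|h(z)|\le h(1)=1$, and we take $F=1$.

Let $\theta<0$ and let $\ell$ be odd. Take
$$F(w)=\frac{T_m(1+2w)}{T_m(3)},\qquad m=\Bigl\lceil\frac{\log4\ell}{\log(3+\sqrt8)}\Bigr\rceil,$$
so that $T_m(3)\ge2\ell\ge6$. For $z\le0$, we have $|h(z)|\le2\ell$ and $|F(z^\ell)|\le1/(2\ell)$. For $z>0$,
$$0<h(z)=\frac{(z^\ell+|\theta|^\ell)(1+|\theta|)}{(z+|\theta|)(1+|\theta|^\ell)}\le\min(2,1/z).$$
Since $F$ is positive and convex on $[0,1]$, we also have $0<F(z^\ell)\le(1+5z^3)/6\le\max(1/2,z)$. Thus (3.1) holds, and the degree $m+1$ is within the stated bound.

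Let $\theta<0$ and let $\ell$ be even. Then $|h(z)|\le2\ell\kappa$. Put
$$g=\operatorname{arcosh}(2\nu^{-\ell}-1)=2\operatorname{artanh}\kappa^{-1/2}\ge2/\sqrt\kappa.$$
Take $F(w)=T_m(2w\nu^{-\ell}-1)/\cosh mg$ with $m=\lceil\log(4\ell\kappa)/g\rceil$. Then $|F|\le1/(2\ell\kappa)$ on $[0,\nu^\ell]$, and $m+1$ is again within the stated bound. ∎

## 4 Examples attaining the bounds

The symmetric examples use the shift splitting $M=(I+A)/2$. For symmetric $A$, this is also the Hermitian and skew-Hermitian splitting with parameter $1$. We specify each example by a measure, using the following standard device.

**Lemma 4.1.** *Let $0<\nu<1$, let $\mu$ be a probability measure on $[-\nu,\nu]$, and let $m\in\mathbb N$. There are a singular symmetric positive semidefinite matrix $A$ and a unit vector $b\in\mathcal R(A)$ with the following properties. For $M=(I+A)/2$, the matrix $G=H$ is symmetric and semiconvergent with pseudo spectral radius $\nu$. Moreover, $\|f(G)b\|^2=\int f^2d\mu$ for all real polynomials $f$ of degree at most $m$.*

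*Proof.* Let $z_i\in[-\nu,\nu]$ and $\mu_i>0$ be the nodes and weights of the $(m+1)$-point Gauss rule for $\mu$, or of $\mu$ itself if its support is finite. Take
$$G=\operatorname{diag}(z_1,z_2,\dots,\nu,1),\quad A=(I-G)(I+G)^{-1},\quad b=[\sqrt{\mu_1},\sqrt{\mu_2},\dots,0,0]^{\mathsf T}.$$
Then $NM^{-1}=M^{-1}N=(I-A)(I+A)^{-1}=G$, and the rule integrates $f^2$ exactly. ∎

We call such a system, with $x_0=0$, a *shift splitting system of radius $\nu$*. Lower bounds on polynomial degrees will come from the classical inequality underlying Szegő's extremal problem [12].

**Proposition 4.2.** *For $g>0$, let $\omega_g$ be the probability measure on $[-1,1]$ given, with $y=\cos\varphi$, by*
$$d\omega_g=\frac{\sinh g}{\pi(\cosh g-\cos\varphi)}\,d\varphi,\qquad0\le\varphi\le\pi.$$
*Let $f$ be a real polynomial of degree at most $d$ with $f(\cosh g)\ne0$, and let $W$ be positive and continuous on $[-1,1]$. Then*
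$$\log|f(\cosh g)|\le dg+\int\log W\,d\omega_g+\frac12\log\int\frac{f^2}{W^2}\,d\omega_g.\tag{4.1}$$
*If $f$ has degree one and its zero lies in $[-1,1]$, then $\log|f(\cosh g)|=g+\int\log|f|\,d\omega_g$.*

*Proof.* Apply the Poisson–Jensen formula to $\zeta^df((\zeta+\zeta^{-1})/2)$ at $\zeta=e^{-g}$. It gives $\log|f(\cosh g)|\le dg+\int\log|f|\,d\omega_g$, with equality if there are no zeros in $|\zeta|<1$. Jensen's inequality for the logarithm gives (4.1). ∎

### 4.1 The largest gain

The first example combines eigenvalues very close to $1$ with a weakly excited bulk. Removing an outlying eigenvalue amplifies the bulk, as in the analysis of Axelsson and Lindskog [2]. The multistep method repairs this with one further iteration. We weight the bulk so that the repair is as expensive as possible for the one-step method.

**Theorem 4.3.** *Let $k\ge2$ be even and $0<\varepsilon\le1/2$. There is $c_0=c_0(k,\varepsilon)$ such that, for every $\ell\ge2$ and $0<\nu<1$, some shift splitting system of radius $\nu$ satisfies*
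$$k_\ell(\varepsilon)\le k,\qquad k_1(\varepsilon)\ge k_1(1-\varepsilon)\ge\frac{\sqrt2}\pi\,k\sqrt{\ell\Lambda}-c_0(\sqrt\ell+\Lambda).$$

*Proof.* Put $j=k/2$. For $\tau>1$ and $1\le i\le j$, let
$$\lambda_i=\tau^{i-1},\qquad a_i=\prod_{m\ne i}\frac{\lambda_m}{\lambda_m-\lambda_i},\qquad a=\sum_i|a_i|.$$
As $\tau\to\infty$, we have $a_1\to1$ and $a_i\to0$ for $i>1$. Fix $\tau$, depending only on $k$ and $\varepsilon$, such that
$$\beta=1-a\sqrt{(1-\varepsilon)/(1+\varepsilon)}>0.$$
If $\kappa<16\lambda_j$, the asserted lower bound is negative for large $c_0$, and the point mass $\mu=\delta_\nu$ suffices. So assume $\kappa\ge16\lambda_j$. Then $\gamma=1-\nu$ satisfies $\gamma\le\log(1/\nu)\le2/(\kappa\ell)$. Hence the points $\theta_i=1-\gamma\lambda_i$ lie in $[1-1/(8\ell),\nu]$.

Let $g=\ell^{-1/2}$ and $W(y)=\max(1,e^\Lambda|y|^\ell)^j$. Let $\mu_0$ be the image of $\varepsilon^2W^{-2}\omega_g$ under $z=\nu y$. Its mass $m_0$ is at most $\varepsilon^2$. Apply Lemma 4.1, with degree bound $k\ell$, to
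$$\mu=\mu_0+(1-m_0)\sum_i\frac{|a_i|}a\,\delta_{\theta_i}.$$

For the multistep method, take
$$q(w)=w^j\prod_i\frac{w-\theta_i^\ell}{1-\theta_i^\ell}\in\mathbb P_k.$$
Then $q(\theta_i^\ell)=0$, and $|q((\nu y)^\ell)|\le(2\kappa|y|^\ell)^j\le W(y)$ on $[-1,1]$. Thus $k_\ell(\varepsilon)\le k$.

Now let $p$ be the one-step GMRES polynomial of degree $d=k_1(1-\varepsilon)$. By (1.2), $d\le k\ell$, so $\int p^2d\mu\le(1-\varepsilon)^2$. We first show that $p$ is large just to the right of $1$. The Cauchy–Schwarz inequality gives
$$\sum_i|a_ip(\theta_i)|\le a\frac{1-\varepsilon}{\sqrt{1-\varepsilon^2}}=1-\beta.$$
The sum $\sum_ia_ip(\theta_i)$ is the value at $1$ of the Lagrange interpolant of $p$ at $\theta_1,\dots,\theta_j$. The remainder formula therefore gives $\xi\in[\theta_j,1]$ with
$$\beta\le\Bigl|1-\sum_ia_ip(\theta_i)\Bigr|=\frac{|p^{(j)}(\xi)|}{j!}\,\gamma^j\prod_i\lambda_i.$$

Put $r=\nu\cosh g-1$. Then $r\ge1/(2\ell)-2\gamma\ge1/(4\ell)$, so $|\xi-1|\le r/2$. By Lemma 2.1, all zeros of $p$ are real and less than $1$. Hence the maximum of $|p|$ on the complex disk $|z-1|\le r$ is $p(1+r)$, and Cauchy's estimate gives $|p^{(j)}(\xi)|/j!\le(2/r)^jp(1+r)$. Since $r/(2\gamma)\ge\kappa/16$, we obtain
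$$\log p(\nu\cosh g)\ge j\Lambda-c_1,\tag{4.2}$$
where $c_1$ depends only on $k$ and $\varepsilon$.

Apply (4.1) to $f(y)=p(\nu y)$. We have $\int f^2W^{-2}d\omega_g\le\varepsilon^{-2}$ and $\log W(y)=j\Lambda-j\min(\Lambda,\ell\log(1/|y|))$. Together with (4.2), this yields
$$\frac d{\sqrt\ell}\ge j\int\min\Bigl(\Lambda,\ell\log\frac1{|y|}\Bigr)d\omega_g-c_1-\log\frac1\varepsilon.\tag{4.3}$$
Restrict the integral to $0\le\varphi\le1$ and substitute $\varphi=gt$. Use $\log(1/\cos\varphi)\ge\varphi^2/2$, $\sinh g\ge g$, and $\cosh g-\cos\varphi\le g^2+\varphi^2/2$. The integral is then at least
$$\begin{aligned}\frac2\pi\int_0^{\sqrt\ell}\frac{\min(\Lambda,t^2/2)}{2+t^2}\,dt&\ge\frac2\pi\Bigl(\int_0^\infty\frac{\min(\Lambda,t^2/2)}{t^2}\,dt-\int_0^\infty\frac{dt}{2+t^2}-\frac\Lambda{\sqrt\ell}\Bigr)\\&\ge\frac2\pi\Bigl(\sqrt{2\Lambda}-2-\frac\Lambda{\sqrt\ell}\Bigr).\end{aligned}$$
Substituting this in (4.3), with $2j=k$, proves the theorem. ∎

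Fix $\varepsilon$ and $k$, let $\Lambda\to\infty$ and $\ell/\Lambda\to\infty$, and then let $k\to\infty$. Theorem 4.3 shows that the constant $\sqrt2/\pi$ in Theorem 2.5 cannot be decreased. In the same limit, with $\varepsilon\le1/3$ and $\chi=1$, the bound (2.2) is sharp up to the factor $\pi$. In particular, the gain is not bounded by any constant multiple of $\sqrt\ell$, even at a fixed tolerance.

### 4.2 The largest loss

**Theorem 4.4.** *Let $\ell\ge2$, $0<\nu<1$, $k\in\mathbb N$, and $g=\operatorname{arcosh}(2\nu^{-\ell}-(-1)^\ell)$. There are a shift splitting system of radius $\nu$ and a tolerance $\varepsilon\in(0,1)$, depending on $\ell$, $\nu$, and $k$, such that*
$$k_1(\varepsilon)\le k,\qquad k_\ell(\varepsilon)\ge\frac kg\log\frac{2\ell}g.$$

*Proof.* The map $z\mapsto z^\ell$ takes $[-\nu,0]$ bijectively onto $[-\nu^\ell,0]$ for odd $\ell$, and onto $[0,\nu^\ell]$ for even $\ell$. The increasing affine map from this interval onto $[-1,1]$ sends $1$ to $\cosh g$. Pull $\omega_g$ back through both maps to a measure $\omega$ on $[-\nu,0]$. The last assertion of Proposition 4.2, applied to the polynomial $w\mapsto w$, gives $\ell\int\log(1/|z|)\,d\omega=g$. Since $1+z\le\log(1/|z|)$ on $[-\nu,0]$,
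$$\int\frac{1+z}2\,d\omega\le\frac g{2\ell}.\tag{4.4}$$

Let $W(z)=((1+z)/2)^k$ and $\mu=\varepsilon^2W^{-2}\omega$, where $\varepsilon$ is chosen to make $\mu$ a probability measure. Then $0<\varepsilon\le2^{-k}$. Put $L=(k/g)\log(2\ell/g)$, and apply Lemma 4.1 with a degree bound of at least $\max(k,\ell L)$. As $W\in\mathbb P_k$ and $\int W^2d\mu=\varepsilon^2$, we have $k_1(\varepsilon)\le k$.

Suppose that $d=k_\ell(\varepsilon)<L$. Then some $q\in\mathbb P_d$ satisfies $\int q(z^\ell)^2W^{-2}d\omega\le1$. By (4.1), Jensen's inequality, and (4.4),
$$0\le dg+k\int\log\frac{1+z}2\,d\omega\le dg-k\log\frac{2\ell}g,$$
which contradicts $d<L$. ∎

For odd $\ell$, we have $g\to\log(3+\sqrt8)<2$ as $\nu\to1$. For even $\ell$, we have $g\sim2/\sqrt\kappa\to0$. Theorems 3.1 and 4.4 thus give the following.

**Corollary 4.5.** *Let $R_\ell$ be the supremum of $k_\ell(\varepsilon)/k_1(\varepsilon)$ over all consistent singular systems, semiconvergent splittings with symmetric $G$, initial iterates, and tolerances. Then $R_\ell=\infty$ for even $\ell$, and for odd $\ell\ge3$,*
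$$\frac{\log\ell}{\log(3+\sqrt8)}\le R_\ell\le\frac{\log\ell}{\log(3+\sqrt8)}+3.$$

For even $\ell$ and $\kappa\to\infty$, the factors in Theorems 3.1 and 4.4 agree to within a factor $2+o(1)$.

### 4.3 Iteration matrices with nonreal spectrum

Theorem 2.2 does not extend to nonreal spectra, even for normal $G$. Let $Z$ be the cyclic downward shift of order $m$, and take
$$A=(I-\nu Z)\oplus0,\qquad M=I,\qquad b=[1,\nu,\dots,\nu^{m-1},0]^{\mathsf T},\qquad x_0=0.$$
Then $G=\nu Z\oplus1$ is normal and semiconvergent. For $p\in\mathbb P_d$ and $d\le i<m$, entry $i$ of $p(G)b$, counted from zero, equals $\nu^ip(1)=\nu^i$. Hence
$$\rho_1(d)^2\ge\frac{\nu^{2d}-\nu^{2m}}{1-\nu^{2m}},\qquad\text{while}\qquad\rho_\ell(k)\le\nu^{k\ell}.$$
Choose $\nu^\ell=1/2$, so that $\kappa=2$, and let $\varepsilon=2^{-k}$ with $k\ge2$. For large $m$, these inequalities and (1.2) give $k_\ell(\varepsilon)=k$, $k_1(\varepsilon)=k\ell$, and $k_1(2\varepsilon)=(k-1)\ell$. Thus (1.2) holds with equality, and it cannot be improved under semiconvergence alone.

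## 5 Conclusions

We compared one-step and multistep splitting preconditioning of GMRES on the same consistent system. The known bound $k_\ell\ge k_1/\ell$ is attained by normal iteration matrices with nonreal spectrum. For diagonalizable iteration matrices with real spectrum, the gain is at most of order $\sqrt\ell$, up to a logarithmic factor and a doubling of the tolerance.

For symmetric residual iteration matrices, the sharp gain factor is $(\sqrt2/\pi)\sqrt{\ell\log\kappa}$, in the asymptotic sense of section 4.1. For the same class, an odd number of steps can increase the iteration count by the factor $\log\ell/\log(3+\sqrt8)+O(1)$ and no more. An even number of steps can increase it by an arbitrarily large factor, and no increase occurs if the spectrum is nonnegative.
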